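\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{myproperty}{Property}

\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\mathrm{d}}

\title{A SHORT CONVERGENCE PROOF FOR THE INFORMATION MATRIX IN GAUSSIAN BELIEF PROPAGATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

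\begin{abstract}
Gaussian belief propagation (BP) lets the nodes of a network estimate their own parameters by exchanging mean vectors and information matrices. Du, Ma, Wu, Kar and Moura proved that, in the linear Gaussian model, the information matrices converge geometrically to a unique positive definite limit from every positive semidefinite initial value. We give a short proof of this theorem. One linear matrix inequality compares any two runs of the algorithm, and it yields existence, uniqueness, convergence and the rate together. No fixed point theorem is needed. The resulting error bound is explicit, holds from the first iteration on, and does not depend on the initial value.
\end{abstract}

\section{Introduction}

When linear Gaussian measurements are spread over a network, Gaussian belief propagation (BP) approximates the posterior marginals using only communication between neighbors. On a graph with cycles, its convergence requires proof. Sufficient conditions for scalar variables with pairwise interactions are given in \cite{WF,MJW,MVR}.

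For vector variables and factors of any order, Du et al.\ \cite[Theorems 1--3]{source} showed that the message information matrices always converge, to a unique positive definite limit and at a geometric rate. Their proof, parts of which are in \cite{journal} (see also \cite{GGM}), first establishes that the update is monotone, strictly subhomogeneous and bounded. Four separate arguments follow. Brouwer's theorem gives a fixed point, an argument by contradiction gives uniqueness, and two monotone sequences enclose the iterates and give convergence. Finally, a strict decrease of the part metric gives the rate outside an arbitrarily small neighborhood of the limit. More recently, Cheng et al.\ \cite[Theorem 6.3]{HGBP} obtained a geometric norm bound for all iterations, with constants depending on the initial value, by estimating the derivative of the update at the fixed point.

In this paper, we replace these arguments by a single estimate. If $\F$ denotes the update, then for an explicit $\rho<1$,
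\[
\bX\succeq(1-\epsilon)\bY
\quad\Longrightarrow\quad
\F(\bX)\succeq(1-\rho\epsilon)\F(\bY)
\qquad(0\le\epsilon\le1).
\]
At $\epsilon=1$ the hypothesis holds for \emph{every} pair of positive semidefinite matrices. Any two runs therefore agree to relative error $\rho^\ell$ after $\ell$ iterations, and the whole theorem follows.

Estimates of this kind have a long history. The closest one for BP is due to Marelli et al.\ \cite[Lemmas 1--3]{Marelli}, who treat pairwise measurements under a dominance assumption and from one prescribed initial value. They show that this run is monotone, that its limit is positive definite, and then that its relative error decays geometrically. Their ratio is the analogue of our $\rho$, evaluated at the limit. Inductions on a relative error are also classical for monotone concave operators \cite{Kras,YDu} and for value iteration \cite{LR}. Their logarithmic counterpart is the contraction of Riccati-type maps in invariant metrics \cite{Bougerol,LW,LeeLim}, applied to distributed estimation in \cite{Sui}. We do not claim this mechanism as new. Our simplification is to apply its linear form to two arbitrary runs, starting from $\epsilon=1$. Unlike a comparison with the limit, this needs no earlier existence proof. Unlike a metric contraction argument, it needs no completeness theorem for the metric, no separate step for singular initial values, and no conversion from the metric to a norm.

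\section{Computation Model}

We use the model of \cite{source}. For symmetric matrices, $\bX\succeq\bY$ and $\bX\succ\bY$ indicate that $\bX-\bY$ is positive semidefinite (p.s.d.) and positive definite (p.d.), respectively. The spectral norm is written $\|\cdot\|$.

Let $\mathcal V=\{1,\ldots,M\}$ be the nodes of an undirected network, and let $\B(f_n)$ consist of node $n$ and its neighbors. Node $n$ observes
\[
\by_n=\sum_{i\in\B(f_n)}\bA_{n,i}\bx_i+\bz_n .
\]
Each $\bA_{n,i}$ has full column rank. The unknowns $\bx_i\sim\mathcal N(\zero,\bW_i)$ and the noises $\bz_n\sim\mathcal N(\zero,\bR_n)$ are independent, with $\bW_i\succ\zero$ and $\bR_n\succ\zero$. The factor $f_n$ is the likelihood of $\by_n$, and $\B(j)=\{f_n: j\in\B(f_n)\}$ is the set of factors involving $\bx_j$. Iteration $\ell$ of BP computes
\begin{align}
m^{(\ell)}_{j\to f_n}(\bx_j)
&=p(\bx_j)\prod_{f_k\in\B(j)\setminus f_n}m^{(\ell-1)}_{f_k\to j}(\bx_j),
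\label{v2f}\\
m^{(\ell)}_{f_n\to i}(\bx_i)
&=\int f_n\prod_{j\in\B(f_n)\setminus i}m^{(\ell)}_{j\to f_n}(\bx_j)\,\dd\bx_j .
\label{f2v}
\end{align}

A message proportional to $\exp\{-\frac12\bx^T\mathbf J\bx+\mathbf h^T\bx\}$ has \emph{information matrix} $\mathbf J$. Suppose that the messages $m^{(\ell-1)}_{f_k\to j}$ have information matrices $\bX_{k\to j}\succeq\zero$, and collect these in a block diagonal matrix $\bX$. Below, $\bX$, $\bY$, $\bC$ and $\bU$ always have this block structure. Define
\begin{align}
\bQ_{j\to n}(\bX)&=\bW_j^{-1}+\sum_{f_k\in\B(j)\setminus f_n}\bX_{k\to j},
\label{Q}\\
\bS_{n\to i}(\bX)&=\bR_n+\sum_{j\in\B(f_n)\setminus i}\bA_{n,j}\,\bQ_{j\to n}(\bX)^{-1}\bA_{n,j}^T,
\label{S}\\
\F_{n\to i}(\bX)&=\bA_{n,i}^T\,\bS_{n\to i}(\bX)^{-1}\bA_{n,i}.
\label{F}
\end{align}
The product (\ref{v2f}) is proportional to a Gaussian density with information matrix $\bQ_{j\to n}(\bX)\succ\zero$. The integral (\ref{f2v}) is then proportional to a Gaussian density with covariance $\bS_{n\to i}(\bX)$, evaluated at $\by_n-\bA_{n,i}\bx_i$. As a function of $\bx_i$, it has information matrix $\F_{n\to i}(\bX)$.

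Let $\F(\bX)$ be the block diagonal matrix with blocks $\F_{n\to i}(\bX)$, and let $\bC^{(\ell)}$ collect the information matrices of the messages (\ref{f2v}). We obtain the recursion studied in \cite{source}:
\begin{equation}\label{rec}
\bC^{(\ell)}=\F(\bC^{(\ell-1)}),\qquad \bC^{(0)}\succeq\zero .
\end{equation}

\section{Convergence of Information Matrices}

The proof relies on the fact that inversion reverses the matrix order. For p.d.\ matrices $\bG,\bH$ and $t\ge0$,
\begin{equation}\label{inv}
\bG\succeq t\bH\quad\Longleftrightarrow\quad\bH^{-1}\succeq t\bG^{-1},
\end{equation}
since each side says that all eigenvalues of $\bG\bH^{-1}$ are at least $t$.

The rate is set by the largest local signal-to-noise ratio. Let $\gamma\ge0$ be the smallest number such that
\begin{equation}\label{gamma}
\sum_{j\in\B(f_n)\setminus i}\bA_{n,j}\bW_j\bA_{n,j}^T\preceq\gamma\bR_n
\qquad\text{for all } n\in\mathcal V,\ i\in\B(f_n).
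\end{equation}
It is finite because every $\bR_n$ is p.d. Put $\rho=\gamma/(1+\gamma)<1$, and let $\bU$ have blocks $\bA_{n,i}^T\bR_n^{-1}\bA_{n,i}$.

\begin{myproperty}\label{prop}
The operator $\F$ is continuous on the p.s.d.\ cone, and the following hold for all $\bX,\bY\succeq\zero$.

\smallskip
\noindent\textup{P \ref{prop}.1:} $\zero\prec\F(\bX)\preceq\bU$.

\smallskip
\noindent\textup{P \ref{prop}.2:} If $0\le\epsilon\le1$ and $\bX\succeq(1-\epsilon)\bY$, then $\F(\bX)\succeq(1-\rho\epsilon)\F(\bY)$.
\end{myproperty}

\begin{proof}
Since $\bQ_{j\to n}(\bX)\succeq\bW_j^{-1}$, relations (\ref{inv}) and (\ref{gamma}) give
\begin{equation}\label{bound}
\bR_n\preceq\bS_{n\to i}(\bX)\preceq(1+\gamma)\bR_n=(1-\rho)^{-1}\bR_n .
\end{equation}
Thus only p.d.\ matrices are inverted, and $\F$ is continuous. The lower bound in (\ref{bound}) and the full column rank of $\bA_{n,i}$ give P~\ref{prop}.1.

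If $\bX\succeq(1-\epsilon)\bY$, then $\bQ_{j\to n}(\bX)\succeq(1-\epsilon)\bQ_{j\to n}(\bY)$ by (\ref{Q}), so $\bQ_{j\to n}(\bY)^{-1}\succeq(1-\epsilon)\bQ_{j\to n}(\bX)^{-1}$. Inserting this in (\ref{S}) and then using the upper bound in (\ref{bound}), we get
\[
\bS_{n\to i}(\bY)\;\succeq\;(1-\epsilon)\bS_{n\to i}(\bX)+\epsilon\bR_n\;\succeq\;(1-\rho\epsilon)\bS_{n\to i}(\bX).
\]
By (\ref{inv}), $\bS_{n\to i}(\bX)^{-1}\succeq(1-\rho\epsilon)\bS_{n\to i}(\bY)^{-1}$, and (\ref{F}) gives P~\ref{prop}.2.
\end{proof}

The main theorem follows by iterating P~\ref{prop}.2. We write $\F^\ell$ for the $\ell$-fold composition of $\F$.

\begin{mytheorem}\label{main}
The operator $\F$ has exactly one p.s.d.\ fixed point $\bC^\ast$, and $\bC^\ast\succ\zero$. For every $\bC^{(0)}\succeq\zero$, the sequence \textup{(\ref{rec})} converges to $\bC^\ast$, with
\begin{equation}\label{rate}
\|\bC^{(\ell)}-\bC^\ast\|\le\rho^\ell\|\bU\|\qquad\text{for all }\ell\ge1 .
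\end{equation}
\end{mytheorem}

\begin{proof}
Any $\bX,\bY\succeq\zero$ satisfy the hypothesis of P~\ref{prop}.2 with $\epsilon=1$. Applying it with $\epsilon=1,\rho,\rho^2,\ldots$ in turn gives
\begin{equation}\label{key}
\F^\ell(\bX)\succeq(1-\rho^\ell)\,\F^\ell(\bY),\qquad\ell\ge1 .
\end{equation}
Hence $\F^\ell(\bY)-\F^\ell(\bX)\preceq\rho^\ell\bU$ by P~\ref{prop}.1. The same holds with $\bX$ and $\bY$ exchanged, so
\begin{equation}\label{diam}
\|\F^\ell(\bX)-\F^\ell(\bY)\|\le\rho^\ell\|\bU\| .
\end{equation}
Taking $\bX=\bC^{(0)}$ and $\bY=\bC^{(m)}$ gives $\|\bC^{(\ell)}-\bC^{(\ell+m)}\|\le\rho^\ell\|\bU\|$ for all $m\ge0$. The sequence is therefore Cauchy, and its limit $\bC^\ast\succeq\zero$ satisfies (\ref{rate}). By continuity and P~\ref{prop}.1, $\bC^\ast=\F(\bC^\ast)\succ\zero$. Finally, if $\bX$ and $\bY$ are p.s.d.\ fixed points, letting $\ell\to\infty$ in (\ref{diam}) gives $\bX=\bY$. In particular, $\bC^\ast$ does not depend on $\bC^{(0)}$.
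\end{proof}

Theorem~\ref{main} contains Theorems 1 and 2 of \cite{source}, and by equivalence of norms it gives geometric convergence in every matrix norm. Theorem 3 of \cite{source} measures the rate in the part metric. That version is a direct consequence of the same inequalities.

\begin{mydef}[Part metric \cite{Thompson}]
For $\bX,\bY\succ\zero$, let $t\in(0,1]$ be the largest number with $\bX\succeq t\bY$ and $\bY\succeq t\bX$. The part distance between them is $\dd(\bX,\bY)=-\log t$.
\end{mydef}

\begin{mytheorem}\label{part}
For every $\bC^{(0)}\succeq\zero$ and every $\ell\ge1$,
\[
\dd(\bC^{(\ell)},\bC^\ast)\le\frac{\rho^\ell}{1-\rho}
\qquad\text{and}\qquad
\dd(\bC^{(\ell+1)},\bC^\ast)\le\rho\,\dd(\bC^{(\ell)},\bC^\ast).
\]
If $\bC^{(0)}\succ\zero$, the second inequality also holds for $\ell=0$, so that $\dd(\bC^{(\ell)},\bC^\ast)\le\rho^\ell\,\dd(\bC^{(0)},\bC^\ast)$.
\end{mytheorem}

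\begin{proof}
Apply (\ref{key}) to $\bC^{(0)}$ and $\bC^\ast$ in both orders. This gives
\[
\dd(\bC^{(\ell)},\bC^\ast)\le-\log(1-\rho^\ell)\le\frac{\rho^\ell}{1-\rho^\ell}\le\frac{\rho^\ell}{1-\rho}.
\]
Next, put $\delta=\dd(\bC^{(\ell)},\bC^\ast)$, and apply P~\ref{prop}.2 to $\bC^{(\ell)}$ and $\bC^\ast$ in both orders, with $\epsilon=1-e^{-\delta}$. By convexity of the exponential, $1-\rho\epsilon=(1-\rho)+\rho e^{-\delta}\ge e^{-\rho\delta}$. Hence $\dd(\bC^{(\ell+1)},\bC^\ast)\le\rho\delta$.
\end{proof}

In \cite[Theorem 3]{source}, the rate is asserted on a set that omits a neighborhood of $\bC^\ast$, and the ratio is defined as a supremum over that set. Theorem~\ref{part} omits no neighborhood, and its ratio can be computed from (\ref{gamma}) before the algorithm is run. Since $\rho\le e^{-1/(1+\gamma)}$, for $0<\eta<1$ the error in (\ref{rate}) is at most $\eta\|\bU\|$ once $\ell\ge(1+\gamma)\log(1/\eta)$. This count depends on the network only through the local quantity $\gamma$.

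In general, the convergence is no faster than geometric. Take two linked nodes with scalar variables, let all $\bA_{n,i}$, $\bW_i$ and $\bR_n$ equal $1$, and give all blocks a common initial value $c\ge0$. Each block then evolves by $g(c)=(1+c)/(2+c)$, with fixed point $c^\ast=(\sqrt5-1)/2$, and
\[
g(c)-c^\ast=\frac{c-c^\ast}{(2+c)(2+c^\ast)} .
\]
For $c\ne c^\ast$, the ratio of successive errors tends to $(2+c^\ast)^{-2}\approx0.146$. Here $\rho=1/2$, so $\rho$ is an upper bound on the asymptotic ratio and need not equal it.

\section{Conclusion}

We have reproved the theorem of Du et al.\ on the information matrices of Gaussian BP from one inequality. The measurement noise makes up at least a fraction $1-\rho$ of each covariance $\bS_{n\to i}$, and it is the same in every run. Each iteration therefore shrinks the relative gap between two runs by the factor $\rho$, and that gap is initially at most one. This gives a unique positive definite limit and a geometric error bound that is uniform over all positive semidefinite initial values. As in \cite{source}, the convergence of the message means is a separate question, for which see \cite{journal}.

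\begin{thebibliography}{99}

\bibitem{WF}
Y.~Weiss and W.~T. Freeman, ``Correctness of belief propagation in Gaussian graphical models of arbitrary topology,'' \emph{Neural Computation}, vol.~13, pp.~2173--2200, 2001.

\bibitem{MJW}
D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~2031--2064, 2006.

\bibitem{MVR}
C.~C. Moallemi and B.~Van Roy, ``Convergence of min-sum message passing for quadratic optimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~2413--2423, 2009.

\bibitem{source}
J.~Du, S.~Ma, Y.-C. Wu, S.~Kar, and J.~M.~F. Moura, ``Convergence analysis of the information matrix in Gaussian belief propagation,'' arXiv:1704.03969, 2017.

\bibitem{journal}
J.~Du, S.~Ma, Y.-C. Wu, S.~Kar, and J.~M.~F. Moura, ``Convergence analysis of distributed inference with vector-valued Gaussian belief propagation,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~172, pp.~1--38, 2018; arXiv:1611.02010.

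\bibitem{GGM}
J.~Du, S.~Ma, Y.-C. Wu, S.~Kar, and J.~M.~F. Moura, ``Convergence analysis of belief propagation on Gaussian graphical models,'' arXiv:1801.06430, 2018.

\bibitem{HGBP}
Y.~Cheng, T.~Yates, I.~Alzugaray, D.~Akarca, P.~A.~M. Mediano, and A.~J. Davison, ``Hierarchy-GBP: Accelerating factor graph inference via abstraction and recovery,'' arXiv:2610.06978, 2026.

\bibitem{Marelli}
D.~Marelli, T.~Sui, M.~Fu, and X.~Sun, ``Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation,'' arXiv:2004.01969, 2020.

\bibitem{Kras}
M.~A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}, Noordhoff, 1964.

\bibitem{YDu}
Y.~Du, ``Fixed points of increasing operators in ordered Banach spaces and applications,'' \emph{Applicable Analysis}, vol.~38, pp.~1--20, 1990.

\bibitem{LR}
B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, pp.~1249--1260, 2006.

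\bibitem{Bougerol}
P.~Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol.~31, pp.~942--959, 1993.

\bibitem{LW}
C.~Liverani and M.~P. Wojtkowski, ``Generalization of the Hilbert metric to the space of positive definite matrices,'' \emph{Pacific J. Math.}, vol.~166, pp.~339--355, 1994.

\bibitem{LeeLim}
H.~Lee and Y.~Lim, ``Invariant metrics, contractions and nonlinear matrix equations,'' \emph{Nonlinearity}, vol.~21, pp.~857--878, 2008.

\bibitem{Sui}
T.~Sui, D.~Marelli, M.~Fu, and R.~Lu, ``Accuracy analysis for distributed weighted least-squares estimation in finite steps and loopy networks,'' arXiv:1806.09104, 2018.

\bibitem{Thompson}
A.~C. Thompson, ``On certain contraction mappings in a partially ordered vector space,'' \emph{Proc. Amer. Math. Soc.}, vol.~14, pp.~438--443, 1963.

\end{thebibliography}
\end{document}
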